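# Functional Data on Equidistant Grids of Varying Size: Minimax Rates for the Mean and the Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimax theory for discretely observed functional data is built around two designs, common and independent. We treat a third, in which curve $i$ is observed with noise on its own equidistant grid $\{0,1/M_i,\dots,1\}$. For $n$ curves of regularity $\alpha>0$, with sizes $M_i$ spread evenly over $m,\dots,m+D-1$, the minimax integrated squared risk for the mean has the order

$$\frac1n+(nm)^{-\frac{2\alpha}{2\alpha+1}}+\frac1D\sum_{q=1}^D(qm)^{-2\alpha}.$$

Our main result is that the covariance function, and the moment functions of every order, have this same univariate rate. The match is exact for $\alpha>1/2$ and within a squared logarithm otherwise. For $\alpha<1$, the equivalence with the mean holds, within a squared logarithm, for any collection of comparable sizes. It fails if the grids are shifted instead of resized. For data streams with growing grids, we also find the pointwise convergence exponent, which depends on how well the evaluation point is approximated by rationals.

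**Key words:** Covariance function; Diophantine approximation; Fixed design; Minimax rate; Streaming data

**MSC2020:** 62R10; 62G05; 62C20; 11B57

## 1 Introduction

Functional data analysis deals with samples of random curves, and most of its methods start from estimates of the mean and covariance functions. The curves are recorded with noise at finitely many points. The attainable accuracy therefore depends on their regularity, and on how the points are arranged from one curve to the next.

Two arrangements are well understood. For $n$ curves with $\alpha$ derivatives and $m$ points each, Cai and Yuan (2011) showed that the minimax squared risk for the mean is $n^{-1}+m^{-2\alpha}$ under a common design. It is $n^{-1}+(nm)^{-2\alpha/(2\alpha+1)}$ under an independent random design. Covariance estimation with random designs was studied by Cai and Yuan (2010), Zhang and Wang (2016) and Gupta and Sriperumbudur (2026). For a common design, Berger and Holzmann (2024) give optimal rates for the covariance, and Belhakem et al. (2021) and Bourarach et al. (2026) for the principal components. Golovkine et al. (2023) adapt to the regularity under both designs.

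Patilea and Racine (2024) consider streams in which curve $i$ has $M_i\asymp i^c$ points. Their Section 4.2 notes that each curve may have its own equidistant grid. It then analyzes only a grid shared by all curves, and obtains the common design rate for the mean. Their covariance theory requires an independent design. To our knowledge, the optimal rates for grids of varying size have not been determined, for either function.

Why study this design? It arises whenever a device samples at a fixed frequency, the recordings have unequal durations, and time is rescaled to $[0,1]$. Gait cycles, heartbeats and spoken words are examples. The usual treatment interpolates each curve, which guarantees only the common design rate. Yet the pooled design is a set of Farey fractions, and can contain about $m^2$ points.

The covariance is the difficult part. With all the sizes between $m$ and $2m$, only about $m^3$ pairs of points are ever observed on the same curve. A typical point of the unit square is thus at a distance of at least order $m^{-3/2}$ from them, whereas the mean is resolved at scale $m^{-2}$. Averaging nearby products cannot close this gap.

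We close it by joining different curves along the places where their grids nearly coincide. This turns a linear estimator of the mean into an estimator of the covariance, or of any higher moment function, with essentially the same risk. The construction covers the diagonal under arbitrary heteroscedastic noise, and runs in one pass. Together with matching lower bounds, it reveals a third, arithmetic regime beyond the usual dense and sparse ones.

Several ingredients have precedents. Our use of mixed differences comes from sparse grids and blending interpolation (Smolyak, 1963; Gordon, 1971). Coprime sampling (Vaidyanathan and Pal, 2011) recovers correlations at fine lags, but assumes stationarity and samples one realization on both grids. Moments of Farey gaps were studied by Hall (1970), and our second moment argument is standard in metric number theory (Harman, 1998). Johnstone and Raimondo (2004) found Diophantine effects on minimax rates in deconvolution.

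Section 2 sets out the model. Sections 3 and 4 treat the mean and the covariance, and Section 5 treats streams and adaptation. All proofs are in the Appendix.

## 2 The framework

Let $X=(X_t:t\in[0,1])$ be a stochastic process, and fix an integer $p\ge2$. The targets are

$$\mu(t)=\mathbb E(X_t),\qquad \Gamma(s,t)=\operatorname{Cov}(X_s,X_t),\qquad \gamma(t_1,\dots,t_p)=\mathbb E(X_{t_1}\cdots X_{t_p}).$$

### 2.1 Data

Let $G_M=\{0,1/M,\dots,1\}$ be the grid of *size* $M$. Given deterministic sizes $M_1,\dots,M_n$ and independent copies $X^{(i)}$ of $X$, we observe

$$Y^{(i)}(u)=X^{(i)}_u+\varepsilon^{(i)}_u,\qquad u\in G_{M_i},\quad 1\le i\le n.$$

### 2.2 Regularity

Write $\alpha=r+H$, with $r\ge0$ an integer and $0<H\le1$, and let

$$\|f\|_{C^\alpha}=\max_{j\le r}\sup_u|f^{(j)}(u)|+\sup_{u\ne v}\frac{|f^{(r)}(u)-f^{(r)}(v)|}{|u-v|^H}.$$

The $\mathbb L^v$ norm of a random variable is denoted $\|\cdot\|_v$. We assume the following throughout.

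- **(H1)** As a map into $\mathbb L^{2p}$, $t\mapsto X_t$ has $C^\alpha$ norm at most $K$.
- **(H2)** The errors are centered, mutually independent and independent of the curves, with $\|\varepsilon^{(i)}_u\|_{2p}\le K$. Their laws are unknown and may depend on $i$ and $u$.

For $p=2$ and $\alpha<1$, (H1) amounts to bounded fourth moments and $\|X_u-X_v\|_4\le K|u-v|^\alpha$. This increment bound follows from the assumptions of Patilea and Racine (2024), with $\alpha$ their smallest local exponent. As in Cai and Yuan (2011), we impose no lower bound on the increments.

For $T\in\{\mu,\Gamma,\gamma\}$, the pointwise and integrated minimax risks are

$$\mathcal R_T(\mathbf t)=\inf_{\widehat T}\sup\mathbb E\{\widehat T-T(\mathbf t)\}^2,\qquad \mathcal R_T=\inf_{\widehat T}\sup\mathbb E\int(\widehat T-T)^2,$$

where the suprema are over all laws satisfying (H1) and (H2).

### 2.3 Assumptions on the sizes

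Fix an integer $\Lambda\ge2$. Each result states which of the following conditions it uses.

- **(D1)** $m\le M_i\le\Lambda m$ for all $i$.
- **(D2)** There are exactly $D$ distinct sizes, each shared by at least $n/(\Lambda D)$ curves.
- **(D3)** These sizes are $m,m+1,\dots,m+D-1$, with $D\le m$.

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha,p,K,\Lambda$, and on the fixed exponents $\theta,\delta,c$ when these appear. The integer $m$ is assumed to exceed such a constant. We write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$.

## 3 Mean function estimation

For a finitely supported signed measure $\nu$, let $|\nu|$ be its total variation, and let

$$X(\nu)=\int X_u\,d\nu(u),\qquad \|\nu\|_*=\sup\Big\{\Big|\int f\,d\nu\Big|:\|f\|_{C^\alpha}\le1\Big\}.$$

Define $Y^{(i)}(\nu)$ likewise. Taking $f(u)=\mathbb E(WX_u)$, with $W$ in the dual unit ball of $\mathbb L^{2p}$, gives

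$$\|X(\nu)\|_{2p}\le K\|\nu\|_*\le K|\nu|.\tag{1}$$

A *$(k,b)$-scheme at $t$* is a family of signed measures $w_i$, each supported on the design points of curve $i$, such that

$$\max_i|w_i|\lesssim 1/k,\qquad \sum_i|w_i|\lesssim1,\qquad \Big\|\sum_iw_i-\delta_t\Big\|_*\le b.$$

By (1) and independence, the estimator $\widehat\mu(t)=\sum_iY^{(i)}(w_i)$ satisfies

$$\mathbb E\{\widehat\mu(t)-\mu(t)\}^2\lesssim b^2+1/k.\tag{2}$$

Let $d_k(t)$ be the $k$th smallest of the $n$ distances from $t$ to the grids $G_{M_i}$. Let $n_M$ be the number of curves of size $M$, and put $D_k=\sum_M\min(1,n_M/k)$. Define

$$\rho(t)=\min_{1\le k\le n}\max\Big\{\frac1k,\ d_k(t)^{2\alpha}\Big\},\qquad \rho_*=\min_{1\le k\le n}\max\Big\{\frac1k,\ (mD_k)^{-2\alpha}\Big\}.$$

We also need the independent design rate

$$V(n,m)=\frac1n+(nm)^{-\frac{2\alpha}{2\alpha+1}}\asymp\min_{1\le k\le n}\Big\{\frac1k+\Big(\frac k{nm}\Big)^{2\alpha}\Big\},\tag{3}$$

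and the arithmetic term

$$A(m,D)=\frac1D\sum_{q=1}^D(qm)^{-2\alpha}\asymp\begin{cases}(mD)^{-2\alpha},&\alpha<1/2,\\ \log(2D)/(mD),&\alpha=1/2,\\ m^{-2\alpha}/D,&\alpha>1/2.\end{cases}$$

One lower bound serves for all three targets.

**Proposition 1.** *Assume that $M_i\le\Lambda m$ for all $i$, and $M_i\ge m$ for at least half of the curves. For all $\alpha>0$ and $T\in\{\mu,\Gamma,\gamma\}$,*

$$\mathcal R_T(\mathbf t)\gtrsim\sum_j\rho(t_j),\qquad \mathcal R_T\gtrsim\int_0^1\rho\gtrsim\rho_*\gtrsim V(n,m).$$

*Moreover, for $0<\eta<1$, we have $\rho(t)\ge\frac12\{\eta/(2\Lambda)\}^{2\alpha}\rho_*$ outside a set of measure at most $\eta$.*

**Theorem 1.**

1. *Under (D1) to (D3), for every $\alpha>0$,*
$$\mathcal R_\mu\asymp V(n,m)+A(m,D).$$
2. *Under (D1) alone, for $\alpha<1$, we have $\mathcal R_\mu(t)\asymp\rho(t)$ at every $t$, and $\mathcal R_\mu\asymp\int\rho$.*
3. *Under (D1) and (D2), for $\alpha<1$,*
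$$V(n,m)+(mD)^{-2\alpha}\lesssim\mathcal R_\mu\lesssim V(n,m)+\tau A(m,D),$$
*where $\tau$ is the average number of divisors of the $D$ sizes.*

For $D=1$, part 1 gives the common design rate. For larger $D$ there are three regimes. The rate is parametric while $n\lesssim m^{2\alpha}$. It then equals the independent design rate, until $n$ reaches $m^{2\alpha}D^{2\alpha+1}$ if $\alpha<1/2$, or $m^{2\alpha}D^{1+1/(2\alpha)}$ if $\alpha>1/2$. After that it stays at $A(m,D)$.

The $q$th term of $A(m,D)$ comes from gaps in the pooled design near fractions with denominator $q$. Below Brownian regularity the many small gaps dominate, and above it the few large ones do. Since $\tau=m^{o(1)}$, part 3 shows that for $\alpha\le1/2$ all balanced sets of $D$ sizes perform alike, up to a factor $m^{o(1)}$.

## 4 Covariance function estimation

We first describe the idea for $p=2$ and $\alpha<1$. By the Cauchy–Schwarz inequality,

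$$|\gamma(s,t)-\gamma(s',t)-\gamma(s,t')+\gamma(s',t')|\le K^2|s-s'|^\alpha|t-t'|^\alpha.$$

Let $s,s'\in G_M$ and $t\in G_L$. The increment $\gamma(s,t)-\gamma(s',t)$ can be estimated from a curve of size $M$, after replacing $t$ by its nearest point $t'$ in $G_M$. The bias is governed by the product of the step $|s-s'|$ and the mismatch $|t-t'|$.

Now choose $s'$ where the two grids nearly coincide. Its small mismatch permits a longer step in the second variable, along $G_L$, to a still closer coincidence. Alternating in this way connects $\gamma(s,t)$ to observable quantities. For a typical pair of sizes, the product of step and mismatch stays near $1/(mD)$ throughout.

**Proposition 2.** *Assume (D1). Let $0<\theta<1$ with $\theta\le\alpha$, and let $J\ge1$ be an integer. Suppose that a $(k,b)$-scheme is given at each coordinate of $\mathbf t$. Let $\pi$ be a probability vector on the curves, with $\pi_i\le\Lambda/k$, which gives each size a total mass at most $1/\Delta$ for some $\Delta\ge1$.*

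*Then there is an estimator $\widehat\gamma=\sum_iU_i$, where $U_i$ uses only the observations on curve $i$, such that*

$$|\mathbb E\widehat\gamma-\gamma(\mathbf t)|\lesssim b+Jm^{-\alpha}\Delta^{-\theta(1-1/J)},\qquad \operatorname{Var}(\widehat\gamma)\lesssim J^2/k.\tag{4}$$

The estimator is given in (B.4). For the covariance we take $p=2$ and set $\widehat\Gamma(s,t)=\widehat\gamma(s,t)-\widehat\mu(s)\widehat\mu(t)$, with $\widehat\mu$ truncated to $[-K,K]$. By (2), it has the same risk bound. This leads to our main result.

**Theorem 2.** *Let $T=\Gamma$ or $T=\gamma$.*

1. *Under (D1) to (D3), for every $\alpha>0$,*
$$V(n,m)+A(m,D)\lesssim\mathcal R_T\lesssim\log^2(2D)\,\{V(n,m)+A(m,D)\}.$$
*The logarithm can be removed if $\alpha>1/2$, or if $V(n,m)\ge(mD^{1-\delta})^{-2\alpha}$ for a fixed $\delta>0$.*
2. *Under (D1) alone, for $\alpha<1$ and every $\mathbf t$,*
$$\sum_j\rho(t_j)\lesssim\mathcal R_T(\mathbf t)\lesssim\log^2(m)\Big\{\sum_j\rho(t_j)+\rho_*\Big\}.\tag{5}$$
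*Moreover, $\mathcal R_\mu\lesssim\mathcal R_T\lesssim\log^2(m)\,\mathcal R_\mu$.*

Neither the rate nor the power of the logarithm depends on $p$. Part 2 makes no assumption on the arithmetic of the sizes or on their multiplicities. By Proposition 1, the term $\rho_*$ matters only when all the coordinates lie in a small set. We do not know whether the remaining logarithms are necessary, or whether the comparison with the mean for arbitrary sizes extends to $\alpha\ge1$.

### 4.1 Diagonal estimation

The bound (5) includes the diagonal, so the variance of $X$ is separated from that of the noise at no further cost in the rate. For $p=2$ and $\alpha<1$, each square $Y(u)^2$ is replaced by

$$Y(u)Y(u')+Y(u)Y(u'')-Y(u')Y(u''),$$

where $u'$ and $u''$ are two other nearby points of the same grid. The noise variance drops out, and the bias is $O(m^{-2\alpha})$.

### 4.2 Limits of the equivalence

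A dense pooled design does not by itself imply Theorem 2.

**Proposition 3.**

1. *Suppose instead that curve $i$ is observed on $(\phi_i+m^{-1}\mathbb Z)\cap[0,1]$. For all shifts $\phi_i$ and all $n$, $\mathcal R_\Gamma\gtrsim m^{-2\alpha}$. Yet $\mathcal R_\mu\lesssim V(n,m)$ when $\phi_i=i/(nm)$.*
2. *Let half of the curves have size $m$ and half have size $m+1$. For $s\in G_m\cap[1/5,2/5]$ and $t\in G_{m+1}\cap[3/5,4/5]$, we have $\rho(s)+\rho(t)\le4/n$, but $\mathcal R_\Gamma(s,t)\gtrsim m^{-2\alpha}$.*

Thus varying the phase of a grid improves the rate for the mean only, while varying its size improves both rates. Part 2 shows that $\rho_*$ cannot be deleted from (5).

## 5 Streaming data

We return to the setting of Patilea and Racine (2024), now with one grid per curve. For irrational $t$, the *irrationality exponent* $\kappa(t)\in[2,\infty]$ is the supremum of the $v$ such that $|t-a/q|<q^{-v}$ for infinitely many reduced fractions $a/q$.

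**Theorem 3.** *Let $M_i=\lceil i^c\rceil$ with $c>0$, let $n$ be large, and let $T\in\{\mu,\Gamma,\gamma\}$.*

1. *For every $\alpha>0$,*
$$\mathcal R_T\asymp n^{-1}+n^{-\frac{2\alpha(1+c)}{2\alpha+1}}+n^{-c\min(4\alpha,\,2\alpha+1)}(\log n)^{\mathbf 1\{\alpha=1/2\}},$$
*with one exception: if $T\ne\mu$, $\alpha\le1/2$ and $c\le1/(4\alpha+1)$, the upper bound has an extra factor $\log^2n$.*
2. *Let $c\le1$, and assume $\alpha<1$ or $T=\mu$. At every $\mathbf t$ with irrational coordinates,*
$$\liminf_{n\to\infty}\frac{-\log\mathcal R_T(\mathbf t)}{\log n}=\min\Big\{1,\ \frac{2\alpha(1+c)}{2\alpha+1},\ \frac{2\alpha c}{1-1/\kappa}\Big\},\qquad \kappa=\max_j\kappa(t_j).$$

Almost every point has $\kappa=2$. At Liouville numbers, where $\kappa=\infty$, the exponent falls to the common design value $\min(1,2\alpha c)$. Regularity alone therefore does not determine the pointwise rate.

For example, when $\alpha=c=1/2$, the exponent is $3/4$ for both the mean and the covariance, in integrated risk and at almost every point. Patilea and Racine (2024) obtain $1/2$ for the mean on a shared grid, and $2/3$ for the covariance under an independent design.

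### 5.1 Implementation aspects

The coefficients in $U_i$ depend only on the sizes and the evaluation point. When the sizes are known in advance, the estimator is a running sum and no curve is stored. The upper bounds in Theorem 3 use only the curves $n/2<i\le n$. They are therefore attained at all times by reporting the estimate from the last completed dyadic block.

For $\alpha<1$, let $\widehat\gamma_k$ be the estimator from the proof of (5), which uses the $k$ nearest curves at each coordinate. Only the choice of $k$ depends on $\alpha$, and the rule of Lepski (1991) can make it. Let $\lambda=C\log(m)\log^{(p+1)/2}(en)$. Among the powers of two up to $n$, let $\widehat k$ be the largest $k$ such that

$$|\widehat\gamma_k-\widehat\gamma_{k'}|\le4\lambda/\sqrt{k'}\qquad\text{for all powers of two }k'\le k.$$

This requires $O(\log n)$ running sums per evaluation point.

**Corollary 1.** *Assume (D1), let $\alpha$ lie in a known compact subset of $(0,1)$, and suppose $\|X_u\|_v+\|\varepsilon^{(i)}_u\|_v\le K\sqrt v$ for all $v\ge2$. For $C$ large enough, $\widehat\gamma_{\widehat k}$ truncated to $[-K^p,K^p]$ attains the upper bound in (5) within a factor $\log^{p+1}(en)$.*

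## A Proofs on the mean function estimation

The facts from elementary number theory used below are in Hardy and Wright (2008). For real $x$ and an integer $N\ge1$, let $q$ be the least positive integer with $\langle qx\rangle<1/N$. Dirichlet's theorem gives $q\le N$. By minimality, $|qx-a|<1/N$ for some $a$ coprime to $q$. Comparing $ex$ with $ea/q$ gives the following.

**(E)** *For any real $y$, the numbers $y+ex$, $0\le e<q$, can be matched one to one, modulo 1, with the $q$ points of $y+q^{-1}\mathbb Z$, each within $1/q$ of its partner.*

We use two standard lower bounds (Tsybakov, 2009, Theorems 2.2 and 2.12).

- If two laws of the data have Kullback–Leibler divergence at most 1, the minimax risk is at least a constant times the squared distance between their targets.
- Suppose the target is $f_0+\sum_{l\ge1}\omega_lf_l$, with $\omega_l\in\{0,1\}$ and disjointly supported $f_l$, $l\ge1$. If changing one $\omega_l$ gives a divergence at most 1, the integrated minimax risk is at least a constant times $\sum_{l\ge1}\int f_l^2$.

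Multiplying the data by a constant shows that, in lower bounds, $K$ may be taken as large as needed. In all constructions, ties are broken by a fixed rule.

**Lemma 1.** *Let $x_0,\dots,x_r\in[0,1]$ be at mutual distances at least $h$, and within $O(h)$ of $u\in[0,1]$. Let $\nu=\sum_j\lambda_j\delta_{x_j}$ carry the Lagrange interpolation weights at $u$. Then $|\nu|\lesssim1$ and $\|\nu-\delta_u\|_*\lesssim h^\alpha$. If also $|x_0-u|\le\epsilon h$ with $\epsilon\le1$, then $\|\nu-\delta_u\|_*\lesssim h^\alpha\epsilon^{\min(\alpha,1)}$.*

*Proof.* The weights $\lambda_j=\prod_{j'\ne j}(u-x_{j'})/(x_j-x_{j'})$ are bounded and reproduce polynomials of degree $r$. Taylor's formula at $u$ gives $\|\nu-\delta_u\|_*\lesssim\sum_j|\lambda_j||x_j-u|^\alpha$. Under the last condition, the term $j=0$ is $O\{(\epsilon h)^\alpha\}$, and $\lambda_j=O(\epsilon)$ for $j\ne0$. ∎

Let $I_M(u)$ be the Lagrange measure at $u$ on the $r+1$ nearest points of $G_M$. It equals $\delta_u$ when $u\in G_M$. For $M\ge m$, Lemma 1 gives

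$$\|I_M(u)-\delta_u\|_*\lesssim m^{-\alpha}\langle Mu\rangle^{\min(\alpha,1)}.\tag{A.1}$$

**Lemma 2.** *Assume (D1) to (D3). Let $N=\min\{D,\lfloor m/(12r+12)\rfloor\}$, so that $N\asymp D$. Let $q(t)$ be the least positive integer $q$ with $\langle qt\rangle<1/N$. For every $t$ and $k\le n$, there is a $(k,b)$-scheme at $t$ with*

$$b\lesssim\Big\{\frac1{mq(t)}+\frac k{nm}\Big\}^\alpha.$$

*Moreover, $\int_0^1\{mq(t)\}^{-2\alpha}dt\lesssim A(m,D)$.*

*Proof.* We have $q(t)\le N$, and each set $\{t:q(t)=q\}$ has measure at most $2/N$. This proves the last claim.

Write $q=q(t)$, $\epsilon=\max(4/q,\,4\Lambda k/n)$ and $h=\epsilon/m$. If $\epsilon>1$, take $w_i=I_{M_i}(t)/n$ and use (A.1).

Suppose $\epsilon\le1$. For $0\le j\le r$, put $u_j=t+3jh$ if $t\le1/2$, and $u_j=t-3jh$ otherwise. These points lie in $[0,1]$. On a block of sizes $M=M_0+e$, $0\le e<q$,

$$Mu_j=M_0u_j+et+e(u_j-t),\qquad |e(u_j-t)|\le3rNh\le\epsilon/4.$$

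Modulo 1, at least $\lfloor q\epsilon\rfloor\ge q\epsilon/2$ points of $M_0u_j+q^{-1}\mathbb Z$ lie within $\epsilon/2$ of zero. Since $1/q\le\epsilon/4$, (E) shows that at least $q\epsilon/2$ sizes in the block satisfy $\langle Mu_j\rangle\le\epsilon$. There are $\lfloor D/q\rfloor\ge D/(2q)$ disjoint blocks. By (D2), at least $n\epsilon/(4\Lambda)\ge k$ curves have a design point within $h$ of $u_j$.

For each $j$, choose such points $x_{j1},\dots,x_{jk}$ on distinct curves. For each $l\le k$, the nodes $x_{0l},\dots,x_{rl}$ satisfy the conditions of Lemma 1 at $t$. Average the $k$ Lagrange measures, and assign each atom to the curve it came from. Each curve receives at most $r+1$ atoms, of weight $O(1/k)$. This is a $(k,b)$-scheme with $b\lesssim h^\alpha$. ∎

*Proof of Proposition 1.* Take standard normal errors and $X=\xi(1+f)$, where $f$ is deterministic and $\xi$ is Bernoulli with parameter $\vartheta$. Then

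$$\mu=\vartheta(1+f),\qquad \Gamma=\vartheta(1-\vartheta)(1+f)^{\otimes2},\qquad \gamma=\vartheta(1+f)^{\otimes p}.$$

Revealing the variables $\xi$ can only increase divergences, so we bound them as if the $\xi$ were observed.

*Step 1: The parametric term.* Take $f=0$, and compare $\vartheta=1/4+1/(8\sqrt n)$ with $\vartheta=1/4$. The divergence is at most $1/12$, so every risk is $\gtrsim1/n$.

Since $d_{\lceil n/2\rceil}\le1/m$, we have $\rho\le\max(2/n,m^{-2\alpha})$. If $m^{-2\alpha}\le2/n$, the bounds in terms of $\rho$ follow. In Steps 2 and 3 we may thus assume that $h(t):=\rho(t)^{1/(2\alpha)}\le1/m$ for all $t$. We fix $\vartheta=1/4$.

*Step 2: Pointwise risk.* Let $B(t)=(t-h(t),t+h(t))$. If $k\ge1$ curves have a design point in $B(t)$, then $d_k(t)^{2\alpha}<\rho(t)$, and the definition of $\rho$ forces $k\le1/\rho(t)$. Each curve has at most $2\Lambda+1$ points in $B(t)$.

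Change $f$ by a function supported in $B(t)$ and bounded by $c_0h(t)^\alpha$. The resulting divergence is at most $(2\Lambda+1)c_0^2/2$, which is below 1 for small $c_0$. Now compare $f=0$ with a rescaled smooth nonnegative bump on $B(t_j)$, whose maximum is $c_0h(t_j)^\alpha$ at $t_j$. Its $C^\alpha$ norm is bounded, and it changes $T(\mathbf t)$ by at least a constant times $h(t_j)^\alpha$. Hence $\mathcal R_T(\mathbf t)\gtrsim\rho(t_j)$ for each $j$.

*Step 3: Integrated risk.* The function $h=\min_k\max(k^{-1/(2\alpha)},d_k)$ is positive and 1-Lipschitz. By compactness and the Vitali covering lemma, there are finitely many disjoint intervals $B(u_l)$ whose threefold dilations cover $[0,1]$. On the $l$th dilation, $h\le4h(u_l)$. Therefore $\int\rho\lesssim\sum_lh(u_l)^{2\alpha+1}$.

Inside $B(u_l)\cap[0,1]$, place a rescaled smooth bump $f_l$ of width $h(u_l)$, height $c_0h(u_l)^\alpha$ and integral zero. The sums $f=\sum_l\omega_lf_l$ are bounded in $C^\alpha$. Integrating $T$ over all arguments but the first gives a fixed multiple of $1+f$, and does not increase $\mathbb L^2$ errors. The second standard bound yields

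$$\mathcal R_T\gtrsim\sum_lh(u_l)^{2\alpha+1}\gtrsim\int\rho.$$

*Step 4: Comparison with $\rho_*$.* If $d_k(t)\le x$, then

$$\sum_M\min(1,n_M/k)\,\mathbf 1\{\operatorname{dist}(t,G_M)\le x\}\ge1.$$

Integrating shows that $\{d_k\le x\}$ has measure at most $2\Lambda mD_kx$. By monotonicity, we also have $\rho(t)\ge\min\{1/k,d_k(t)^{2\alpha}\}$ for every $k\le n$.

If $\rho_*=1/n$, then $\rho\ge\rho_*$. Otherwise, take $k=\lfloor1/\rho_*\rfloor+1\le n$. Then $\rho_*/2\le1/k<\rho_*$, which forces $(mD_k)^{-2\alpha}\ge\rho_*$. The choice $x=\eta/(2\Lambda mD_k)$ proves the last assertion, and hence $\int\rho\gtrsim\rho_*$.

Finally, $D_k\le n/k$ and (3) give $\rho_*\gtrsim V(n,m)$. ∎

*Proof of Theorem 1.* 1) The upper bound follows from Lemma 2, (2) and (3). Since $\rho\ge d_1^{2\alpha}$, Proposition 1 reduces the lower bound to $\int d_1^{2\alpha}\gtrsim A(m,D)$.

For reduced fractions $a/q$ with $0\le a<q\le D$, consider the points $t=a/q+x$ with $0\le x\le1/(8qD)$. These intervals lie in $[0,1]$. They are disjoint, because the next such fraction is at distance at least $1/(qD)$.

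As $x$ varies, $qmx$ ranges over $[0,m/(8D)]\supset[0,1/8]$. Its fractional part therefore lies in $[1/16,1/8]$ on a proportion at least $1/32$ of the interval. For such $x$, and $M=m+e$ with $0\le e<D$, the number $qMt=Ma+qmx+qex$ has fractional part in $[1/16,1/4]$. Hence $q\langle Mt\rangle\ge1/16$ for every size, and $d_1(t)\ge1/(32qm)$. With $\varphi$ Euler's function,

$$\int d_1^{2\alpha}\gtrsim\sum_{q\le D}\frac{\varphi(q)}{qD}(qm)^{-2\alpha}\gtrsim A(m,D).\tag{A.2}$$

The last step uses partial summation and $\sum_{q\le x}\varphi(q)/q\gtrsim x$ for $x\ge1$.

2) On each of the $k$ curves whose grids are nearest to $t$, put mass $1/k$ at the nearest design point. For $\alpha<1$, this *nearest-curve scheme* is a $(k,d_k(t)^\alpha)$-scheme. Apply (2) with the best $k$, and Proposition 1.

3) The lower bound follows from Proposition 1 and $D_k\le D$.

For the upper bound, let $\psi(x)=(1-\langle x\rangle/\epsilon)_+$ with $0<\epsilon\le1/2$. Its mean is $\epsilon$, and its Fourier coefficients satisfy $0\le\psi_v\le\epsilon\min\{1,(v\epsilon)^{-2}\}$. For $t$ uniform on $[0,1]$ and $g=\gcd(M,L)$,

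$$\operatorname{Cov}\{\psi(Mt),\psi(Lt)\}=\sum_{v\ne0}\psi_{vL/g}\,\psi_{vM/g}\le4\epsilon g/M.$$

Also, $\sum_{L\le\Lambda m}\gcd(M,L)\le\sum_{d\mid M}d\,(\Lambda m/d)$. Thus the sum of $\psi(Mt)$ over the $D$ sizes has mean $D\epsilon$ and variance at most $4\Lambda\tau D\epsilon$.

By Chebyshev's inequality, this sum is at least $D\epsilon/2$ outside a set of measure at most $16\Lambda\tau/(D\epsilon)$. When it is, at least $n\epsilon/(2\Lambda)$ curves have a point within $\epsilon/m$ of $t$. So $\{md_k>\epsilon\}$ has measure at most $16\Lambda\tau/(D\epsilon)$ whenever $\epsilon\ge2\Lambda k/n$. Since $md_k\le1/2$,

$$\int d_k^{2\alpha}\lesssim\Big(\frac k{nm}\Big)^{2\alpha}+\frac{\tau}{m^{2\alpha}}\int_0^1\epsilon^{2\alpha-1}\min\Big(1,\frac1{D\epsilon}\Big)d\epsilon\lesssim\Big(\frac k{nm}\Big)^{2\alpha}+\tau A(m,D).\tag{A.3}$$

Conclude with (2) and (3). ∎

## B Proofs on the covariance function estimation

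Let

$$\Phi(\mathbf x,\mathbf y)=\sum_{j=1}^px_j\prod_{j'\ne j}y_{j'}-(p-1)\prod_{j=1}^py_j.$$

This is the part of degree at most one in $\mathbf x-\mathbf y$ of the product $\prod_j\{y_j+(x_j-y_j)\}$. For random vectors whose coordinates are bounded in $\mathbb L^{2p}$, Hölder's inequality gives

$$\Big|\mathbb E\prod_jx_j-\mathbb E\Phi(\mathbf x,\mathbf y)\Big|\lesssim\max_j\|x_j-y_j\|_{2p}^2.\tag{B.1}$$

**Lemma 3.** *Let $M\ge m$, and let $\omega$ be a signed measure on $G_M^p$. There is a statistic $Z(\omega)$, computed from one curve of size $M$, such that*

$$\|Z(\omega)\|_2\lesssim|\omega|,\qquad \mathbb EZ(\omega)=\int\gamma\,d\omega+O(|\omega|m^{-2\alpha}).$$

*Proof.* By linearity, it suffices to treat a unit mass at $(u_1,\dots,u_p)$. For $j=1,\dots,p$ in turn, choose the $r+1$ points of $G_M$ nearest to $u_j$, excluding $u_1,\dots,u_p$ and all points already chosen. They lie within $p(r+2)/M$ of $u_j$. By Lemma 1, their Lagrange measure $\nu_j$ at $u_j$ satisfies $|\nu_j|\lesssim1$ and $\|\nu_j-\delta_{u_j}\|_*\lesssim m^{-\alpha}$.

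Set $Z=\Phi\big((Y(u_j))_j,(Y(\nu_j))_j\big)$. Hölder's inequality bounds $\|Z\|_2$. Within each product, the factors use disjoint sets of design points, so the errors do not contribute to $\mathbb EZ$. Now apply (1) and (B.1). ∎

For integers $M,L\in[m,\Lambda m]$ and $0<\epsilon\le1$, define

$$\beta(\epsilon)=\min\{|qL-aM|:\ q,a\in\mathbb Z,\ 1\le q\le2/\epsilon,\ qL\ne aM\}.$$

This is an integer between 1 and $M$, nondecreasing in $\epsilon$. It controls how far one must travel to find a near coincidence of the two grids.

**Lemma 4.**

1. *Any $\lceil M/\beta(\epsilon)\rceil$ consecutive points of $G_M$ include a point $x$ with $\langle Lx\rangle\le\epsilon$.*
2. *Fix $M$, and let $L$ be a random integer in $[m,\Lambda m]$ with all point masses at most $1/\Delta$. For $0<\theta<1$, we have $\mathbb E\,\beta(\epsilon)^{-\theta}\lesssim(\epsilon\Delta)^{-\theta}$.*

*Proof.* 1) Apply Dirichlet's theorem to $L/M$, with $N=\lceil M/\beta(\epsilon)\rceil$. It gives coprime $a,q$ with $q\le N$ and $|qL-aM|<M/N\le\beta(\epsilon)$. By the definition of $\beta$, either $qL=aM$ or $q>2/\epsilon$.

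In the first case, any $q$ consecutive integers include a multiple $z$ of $q$, and then $Lz/M\in\mathbb Z$. In the second case, (E) shows that they include a $z$ with $\langle Lz/M\rangle\le3/(2q)<\epsilon$. Take $x=z/M$.

2) Fix $q$, and let $g=\gcd(q,M)$. The congruence $qL\equiv z\pmod M$ has $g$ solutions $L$ modulo $M$ if $g\mid z$, and none otherwise. For $x>0$, the integers $z$ with $0<|z|\le x$ thus account for at most $2g\lfloor x/g\rfloor\le2x$ residue classes. Each class has at most $\Lambda$ members in $[m,\Lambda m]$. Summing over $q\le2/\epsilon$ gives

$$\mathbb P\{\beta(\epsilon)\le x\}\le\zeta x,\qquad \zeta=4\Lambda/(\epsilon\Delta).$$

Hence $\mathbb E\,\beta(\epsilon)^{-\theta}\le\int_0^\infty\min(1,\zeta y^{-1/\theta})\,dy=\zeta^\theta/(1-\theta)$. ∎

With $\theta,J,\Delta$ as in Proposition 2, put

$$\epsilon_l=\Delta^{-l/J}\quad\text{and}\quad\beta_l=\beta(\epsilon_l)\quad\text{for }0\le l\le J,\qquad \beta_{J+1}=1.$$

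The sequence $\beta_l$ is nonincreasing. The next lemma joins two curves.

**Lemma 5.** *Fix $\mathbf t\in[0,1]^p$, an index $j$, sizes $M,L\in[m,\Lambda m]$ and a point $u\in G_M$. There are a statistic $S$ of one curve of size $M$, and a statistic $S'$ of one curve of size $L$, such that $\|S\|_2+\|S'\|_2\lesssim J$ and*

$$\Big|\mathbb ES+\mathbb ES'-\mathbb E\Big[X_u\prod_{j'\ne j}X\{I_L(t_{j'})\}\Big]\Big|\lesssim\mathcal E(M,L):=Jm^{-2\alpha}+m^{-\alpha}\sum_{l=0}^J\Big(\frac{\epsilon_l}{\beta_{l+1}}\Big)^\theta.$$

*Proof. Step 1: A chain of approximations.* For each $v\in[0,1]$, we construct measures $\nu_l(v)$ on $G_M$ and $\nu'_l(v)$ on $G_L$, of bounded total variation, such that

$$\|\nu_l(v)-\delta_v\|_*+\|\nu'_l(v)-\delta_v\|_*\lesssim\beta_l^{-\theta},\qquad \|\nu_l(v)-\nu'_l(v)\|_*\lesssim m^{-\alpha}\epsilon_l^\theta.\tag{B.2}$$

For $l=J+1$, take both measures to be zero. The first bound then holds, and their difference vanishes. For $l=0$, take $I_M(v)$ and $I_L(v)$. Then (B.2) follows from (A.1), since $\beta_l\le\Lambda m$ implies $m^{-\alpha}\lesssim\beta_l^{-\theta}$ for all $l$.

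For $1\le l\le J$, let $N=\lceil M/\beta_l\rceil\le2M/\beta_l$. If $(2r+1)N>M+1$, then $\beta_l<2(2r+1)$, and zero measures again satisfy (B.2).

Otherwise, take $2r+1$ adjacent blocks of $N$ points of $G_M$, whose union contains a point of $G_M$ nearest to $v$. In the first, third, and subsequent odd blocks, Lemma 4 provides points $x_0,\dots,x_r$ with $\langle Lx_e\rangle\le\epsilon_l$. These satisfy the conditions of Lemma 1 at $v$, with $h=N/M\le2/\beta_l$. With their Lagrange weights $\lambda_e$, set

$$\nu_l(v)=\sum_e\lambda_e\delta_{x_e},\qquad \nu'_l(v)=\sum_e\lambda_eI_L(x_e).$$

Lemma 1, (A.1) and $\theta\le\min(\alpha,1)$ give (B.2).

*Step 2: Telescoping.* Put

$$P_l=X\{\nu_l(u)\},\qquad Q_l=\prod_{j'\ne j}X\{\nu_l(t_{j'})\},$$

and define $P'_l,Q'_l$ in the same way from $\nu'_l$. Since $u\in G_M$, the quantity to be estimated is $\mathbb E(P_0Q'_0)$. Since $P_{J+1}=0$,

$$\begin{aligned}P_0Q'_0={}&\sum_{l=0}^J(P_l-P_{l+1})Q_l+\sum_{l=0}^JP'_{l+1}(Q'_l-Q'_{l+1})\\&+\sum_{l=0}^J\Big\{(P_l-P_{l+1})(Q'_l-Q_l)+(P_{l+1}-P'_{l+1})(Q'_l-Q'_{l+1})\Big\}.\end{aligned}\tag{B.3}$$

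Indeed, the terms with index $l$ add up to $P_lQ'_l-P_{l+1}Q'_{l+1}$.

The first sum involves only $G_M$. Its expectation is $\int\gamma\,d\omega$ for a measure $\omega$ on $G_M^p$ with $|\omega|\lesssim J$. Likewise, the second sum corresponds to a measure $\omega'$ on $G_L^p$ with $|\omega'|\lesssim J$. Take $S=Z(\omega)$ and $S'=Z(\omega')$ from Lemma 3.

By (1), (B.2) and Hölder's inequality, changing one factor at a time in the products,

$$\|P_l-P_{l+1}\|_2+\|Q'_l-Q'_{l+1}\|_2\lesssim\beta_{l+1}^{-\theta},\qquad \|Q'_l-Q_l\|_2+\|P_{l+1}-P'_{l+1}\|_2\lesssim m^{-\alpha}\epsilon_l^\theta.$$

The Cauchy–Schwarz inequality now bounds the expectation of the last sum in (B.3) as required. ∎

*Proof of Proposition 2.* Let $(w_{ij})_i$ be the scheme at $t_j$. Apply Lemma 5 with $M=M_i$ and $L=M_{i'}$. Write $S_{ii'j}(u)$ for the statistic $S$ computed on curve $i$, and $S'_{ii'j}(u)$ for $S'$ computed on curve $i'$. Let $Z_{i'}$ be the statistic of Lemma 3 on curve $i'$ for the product measure $\bigotimes_jI_{M_{i'}}(t_j)$. Define

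$$\widehat\gamma=\sum_{i'}\pi_{i'}\Big[\sum_{j=1}^p\sum_i\int\{S_{ii'j}(u)+S'_{ii'j}(u)\}\,dw_{ij}(u)-(p-1)Z_{i'}\Big].\tag{B.4}$$

Every statistic in (B.4) uses a single curve. Collecting terms gives $\widehat\gamma=\sum_iU_i$ with independent $U_i$, and

$$\|U_i\|_2\lesssim J\Big(\pi_i+\sum_j|w_{ij}|\Big).\tag{B.5}$$

The quantities in parentheses are $O(1/k)$ and have a bounded sum. This proves the variance bound.

For the bias, fix $i'$, and put $L=M_{i'}$, $x_j=X_{t_j}$ and $y_j=X\{I_L(t_j)\}$. By Lemmas 3 and 5, the bracket in (B.4) has expectation

$$\sum_j\mathbb E\Big[X\Big(\sum_iw_{ij}\Big)\prod_{j'\ne j}y_{j'}\Big]-(p-1)\mathbb E\prod_jy_j+O\Big(m^{-2\alpha}+\sum_{i,j}|w_{ij}|\,\mathcal E(M_i,L)\Big).$$

By (1), the main terms equal $\mathbb E\Phi(\mathbf x,\mathbf y)+O(b)$. By (A.1) and (B.1), $\mathbb E\Phi(\mathbf x,\mathbf y)=\gamma(\mathbf t)+O(m^{-2\alpha})$.

It remains to average $\mathcal E(M,M_{i'})$ with the weights $\pi_{i'}$, for fixed $M$. For $l<J$, Lemma 4 bounds the average of $(\epsilon_l/\beta_{l+1})^\theta$ by a constant times

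$$\Big(\frac{\epsilon_l}{\epsilon_{l+1}\Delta}\Big)^\theta=\Delta^{-\theta(1-1/J)}.$$

The term $l=J$ equals $\Delta^{-\theta}$. Finally, there are at most $\Lambda m$ sizes, so $\Delta\le\Lambda m$ and $m^{-\alpha}\lesssim\Delta^{-\theta}$. This proves (4). ∎

*Proof of Theorem 2.* The lower bounds follow from Proposition 1, (A.2) and part 2 of Theorem 1.

1) Use the schemes of Lemma 2, with $k$ optimal in (3). Take $\pi_i=1/(Dn_{M_i})\le\Lambda/n$ and $\Delta=D$. Integrating the risk bound given by (4) yields

$$\mathcal R_T\lesssim A(m,D)+J^2\big\{V(n,m)+m^{-2\alpha}D^{-2\theta(1-1/J)}\big\}.$$

If $\alpha>1/2$, fix an admissible $\theta>1/2$ and a constant $J$ with $\theta(1-1/J)\ge1/2$. The last term in the braces is then at most $m^{-2\alpha}/D\le A(m,D)$.

If $\alpha\le1/2$, take $\theta=\alpha$. For $J=\lceil\log(2D)\rceil$, that term is $\lesssim(mD)^{-2\alpha}\le A(m,D)$. Under the condition involving $\delta$, take $J=\lceil1/\delta\rceil$ instead. The term is then at most $V(n,m)$.

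2) For $k\le n$, use the nearest-curve schemes, with

$$\pi_i=\frac{\min(1,n_{M_i}/k)}{n_{M_i}D_k},\qquad \Delta=D_k,\qquad \theta=\alpha,\qquad J=\lceil\log(\Lambda m)\rceil.$$

Here $D_k\ge1$, so $\pi_i\le1/k$. Call the resulting estimator $\widehat\gamma_k$.

Let $R=\max\{\rho_*,\max_j\rho(t_j)\}$, which lies in $[1/n,1]$. Every minimizer in the definitions of $\rho_*$ and $\rho(t_j)$ is at least $1/R$. Since $d_k$ and $1/D_k$ are nondecreasing in $k$, for all $k\le1/R$ we have $d_k(t_j)^{2\alpha}\le R$ and $(mD_k)^{-2\alpha}\le R$. By (4),

$$|\mathbb E\widehat\gamma_k-\gamma(\mathbf t)|\lesssim J\sqrt R\qquad\text{for }k\le1/R.\tag{B.6}$$

For $k=\lfloor1/R\rfloor$, the variance is $O(J^2R)$, which proves (5). Integrating the risk of this estimator, and using $\rho_*\lesssim\int\rho\asymp\mathcal R_\mu$, gives the last assertion. ∎

*Proof of Proposition 3.* Let $\xi=(\xi_1,\xi_2)$ be a standard normal vector.

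1) Take $X_t=\xi_1\cos g(t)+\xi_2\sin g(t)$, with either $g(t)=t$ or $g(t)=t+m^{-\alpha}\sin(2\pi mt)$. Both processes satisfy (H1). Their covariances $\cos\{g(s)-g(t)\}$ agree whenever $s-t\in m^{-1}\mathbb Z$, so they generate the same law for the data. The covariances differ by

$$m^{-\alpha}\sin(s-t)\{\sin(2\pi ms)-\sin(2\pi mt)\}+O(m^{-2\alpha}),$$

whose squared integral has the order $m^{-2\alpha}$.

When $\phi_i=i/(nm)$, the pooled design is $G_{nm}$, and any $k\le n$ consecutive points belong to distinct curves. The last paragraph of the proof of Lemma 2 then applies with $h=k/(nm)$. Conclude with (2) and (3).

2) The bound on $\rho$ follows from $d_{n/2}(s)=d_{n/2}(t)=0$. Let $\Omega$ be the plane rotation of angle $m^{-\alpha}$, and set

$$x(u)=\sin(\pi u)\binom1u,\qquad y(u)=x(u)+\sin\{\pi(m+1)u\}\cos(\pi mu)\,(\Omega-\mathrm{Id})\binom1u.$$

Both functions are bounded in $C^\alpha$. We have $y=\Omega x$ on $G_m$, and $y=x$ on $G_{m+1}$. The processes $\xi^\top x$ and $\xi^\top y$ thus generate the same law for the data. Their covariances at $(s,t)$ differ by $m^{-\alpha}(t-s)\sin(\pi s)\sin(\pi t)+O(m^{-2\alpha})$. ∎

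## C Proofs on streaming data

*Proof of Theorem 3.* Proposition 1 applies to the whole stream, with $m=\lfloor(n/2)^c\rfloor$ and $\Lambda$ depending on $c$. For upper bounds we use only curves with $n/2<i\le n$.

When $c\le1$, the indices with $M_i=M$ are the integers in $((M-1)^{1/c},M^{1/c}]$, an interval of length at least 1. Every positive integer is then a size, with multiplicity of order $M^{1/c-1}$. The curves whose sizes lie strictly between $M_{\lfloor n/2\rfloor}$ and $M_n$ form a subsample of order $n$. It satisfies (D1) to (D3) with $m\asymp D\asymp n^c$.

1) *Lower bound.* Let $a/q\in[0,1)$ be reduced, with $q\le M_n$. Any other fraction with denominator at most $M_n$ is at distance at least $1/(qM_n)$ from it. So $d_1\ge1/(4qM_n)$ on the disjoint intervals $a/q+[1/(4qM_n),1/(2qM_n)]$. As in (A.2), $\int\rho\gtrsim A(M_n,M_n)$. Proposition 1 gives $\mathcal R_T\gtrsim V(n,M_n)+A(M_n,M_n)$, which is the stated rate.

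*Upper bound for $c\le1$.* Apply part 1 of Theorems 1 and 2 to the subsample. If $c>1/(4\alpha+1)$, then $2\alpha(1+c)/(2\alpha+1)<4\alpha c$. The condition that removes the logarithm then holds for a small $\delta$.

*Upper bound for $c>1$.* The curves $n/2<i\le n$ have distinct sizes, and satisfy (D1) and (D2) with $D\asymp n$ and $m\asymp n^c$. Take $\pi$ uniform on them and $\Delta=D$.

If $2\alpha c\ge1$, use the scheme $w_i=I_{M_i}(t)/D$, with $k=D$ and $J=1$. By (2) and (4), the risk is $O(n^{-1}+m^{-2\alpha})=O(n^{-1})$.

If $2\alpha c<1$, then $\alpha<1/2$. Use the nearest-curve schemes, with $k$ optimal in (3) and $\theta=\alpha$. By (2), (4) and (A.3),

$$\mathcal R_T\lesssim\tau(mD)^{-2\alpha}+J^2\big\{V(n,m)+(mD^{1-1/J})^{-2\alpha}\big\}.$$

Since $\tau=n^{o(1)}$, this is $O\{V(n,m)\}$ for a large constant $J$.

2) Constants may now depend on $\mathbf t$ and on the exponent $v$ below.

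*Upper bound on the risk.* If $v>\kappa(t)$, then $\langle qt\rangle\gtrsim q^{1-v}$ for all $q\ge1$. In Lemma 2, applied to the subsample, this forces $q(t)\gtrsim m^{1/(v-1)}$. Hence

$$\{mq(t)\}^{-2\alpha}\lesssim n^{-2\alpha c/(1-1/v)}.$$

If $\kappa(t)=\infty$, use $q(t)\ge1$ instead. For the mean, apply (2) and (3), and let $v$ decrease to $\kappa(t)$.

For the other targets, apply (4) with $\pi$ as in part 1 of Theorem 2, $\theta=\alpha$ and $J=\lceil\log(2D)\rceil$. This adds a term $n^{-4\alpha c}$ and a factor $\log^2n$. Neither changes the exponent, because $\kappa\ge2$.

*Lower bound on the risk.* Let $t$ be a coordinate with $\kappa(t)=\kappa$. We always have $\rho(t)\ge1/n$. By Proposition 1, it suffices to obtain each of the other two exponents along some subsequence.

There are infinitely many reduced fractions with $|t-a/q|<q^{-2}$. For each, choose $n$ with $M_n=\lfloor q/2\rfloor$. For $1\le M\le M_n$,

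$$\langle Mt\rangle\ge1/q-M/q^2\ge1/(2q).$$

The points $Mt$, $0\le M\le M_n$, are therefore $1/(2q)$-separated modulo 1. At most $4qM_nx$ sizes can then have a grid point within $x$ of $t$. Each size has $O(n/M_n)$ curves, so $d_k(t)\gtrsim k/(nM_n)$ for all $k$. By (3), $\rho(t)\gtrsim V(n,M_n)$ along this subsequence.

Next, let $v=2$ if $\kappa=2$, and $2\le v<\kappa$ otherwise. There are infinitely many reduced fractions with $x:=|t-a/q|<q^{-v}$. For each, choose $n$ with $M_n=\lfloor1/(2qx)\rfloor$, which tends to infinity. Every design point other than $a/q$ is at distance at least $2x$ from $a/q$, so $d_1(t)\ge x$. Also $M_n\gtrsim x^{1/v-1}$, because $q<x^{-1/v}$. Thus

$$\rho(t)\ge x^{2\alpha}\gtrsim n^{-2\alpha c/(1-1/v)}$$

along this subsequence. Let $v$ tend to $\kappa$. ∎

*Proof of Corollary 1.* Each $U_i$ is a linear combination of products of $p$ observations. As for (B.5), Hölder's inequality gives $\|U_i\|_v\lesssim Jv^{p/2}(\pi_i+\sum_j|w_{ij}|)$.

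For independent centered variables $W_i$ and $v\ge2$, the Marcinkiewicz–Zygmund inequality gives $\|\sum_iW_i\|_v^2\lesssim v\sum_i\|W_i\|_v^2$. Hence

$$\|\widehat\gamma_k-\mathbb E\widehat\gamma_k\|_v\lesssim Jv^{(p+1)/2}/\sqrt k.$$

Take $v=2\log(en)$. For $C$ large, Markov's inequality and a union bound show that, with probability at least $1-1/n$, we have $|\widehat\gamma_k-\mathbb E\widehat\gamma_k|\le\lambda/\sqrt k$ for all $k\le n$.

Let $k_0$ be the largest power of two not exceeding $1/R$. The constants in (B.6) are uniform over compact sets of $\alpha$ in $(0,1)$. On the above event, for $C$ large, we therefore have $|\widehat\gamma_k-\gamma(\mathbf t)|\le2\lambda/\sqrt k$ for all $k\le k_0$. It follows that $\widehat k\ge k_0$, and

$$|\widehat\gamma_{\widehat k}-\gamma(\mathbf t)|\le6\lambda/\sqrt{k_0}\le6\lambda\sqrt{2R}.$$

After truncation, the complementary event contributes $O(1/n)=O(R)$ to the risk. ∎
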